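\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[Multivariate Hadamard self-similarity]{Multivariate Hadamard self-similarity:\\ a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The cross-spectra of a multivariate scale invariant signal may follow power laws of their own. Wendt, Didier, Combrexelle and Abry modeled this by Hadamard fractional Brownian motion (HfBm). Their main theorem states that the wavelet regression estimator of its scaling exponents is asymptotically normal. We give a short proof of that theorem, with the same rates and limiting covariance, under weaker assumptions. The suitably normalized wavelet coefficients of all components and octaves are embedded in one stationary sequence. A single bound on its spectral density then controls the bias, the covariance and the Gaussian limit. One further inequality gives the covariance expansion behind the confidence intervals, whose published remainder needs a correction in a borderline regime.
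\end{abstract}

\maketitle

\section{Introduction}

\subsection{Scale invariance}
A signal is scale invariant when its fluctuations depend on the scale of observation through a power law. The exponent is commonly estimated by regressing the logarithm of the sample wavelet variance on the octave \cite{VA}. The large sample behavior of this estimator is well understood for fractional Brownian motion \cite{Bardet}, and for univariate Gaussian processes whose spectrum is a power law only near frequency zero \cite{MRTa,MRTb}.

\subsection{Multivariate scaling and fractal connectivity}
A signal with $m$ components has one exponent $\alpha_{pq}$ for each pair of components. It is called \emph{fractally connected} \cite{Achard} when the numbers
\begin{equation}\label{e:delta}
\delta_{pq}=\frac{\alpha_{pp}+\alpha_{qq}}{2}-\alpha_{pq},\qquad p,q=1,\dots,m,
\end{equation}
all vanish. For linear processes of this kind, sample wavelet covariances are shown to be asymptotically normal in \cite{Gannaz}, by means of the limit theory for decimated arrays in \cite{RT}. Operator fractional Brownian motion is treated in \cite{AD}.

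\subsection{Departures from fractal connectivity}
Wendt, Didier, Combrexelle and Abry \cite{WDCA} introduced Hadamard fractional Brownian motion (HfBm) to allow $\delta_{pq}>0$. Their main result \cite[Theorem 3.1]{WDCA} is a joint central limit theorem for the estimators of all the $\alpha_{pq}$, at rates depending on the $\delta_{pq}$. We know of no proof other than theirs. It obtains the decay of wavelet covariances by two integrations by parts, sums them using lemmas from \cite{AD} on a linear Diophantine equation, estimates the bias separately, and bounds the top eigenvalue of a nonstationary multiscale covariance matrix. A companion result \cite[Theorem 4.1]{WDCA} expands the covariances of the log wavelet variances. It takes six more lemmas, which rely on a chi-square deviation inequality and on high order Isserlis expansions.

\subsection{Goals, contributions and outline}
Our goal is a direct proof of these results. It has three ingredients. First, we normalize each component by its own exponent and compute its wavelet coefficients on a time grid common to all octaves. This produces a single stationary sequence, in which a departure from fractal connectivity is just a factor bounded by one. Second, one bound on the spectral density of this sequence replaces the separate decay, bias and eigenvalue estimates. No pointwise decay rate for covariances is needed. Third, we read the Gaussian limit, the moments and the tails from one chi-square representation. The covariance expansion then follows from a pointwise inequality for the logarithm.

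These tools have precedents. The closest is the univariate work of Moulines, Roueff and Taqqu, to whom we owe the uniform approximation of folded wavelet spectral densities \cite{MRTa} and the treatment of quadratic forms through operator norms \cite[Lemma 12]{MRTc}. Quadratic forms are also diagonalized in \cite{AD,WDCA}. Logarithms of nonnegative forms are expanded in the appendix of \cite{MRTa}, and of signed forms in \cite{WDCA}. Component-wise normalization is usual under fractal connectivity \cite{Gannaz}, and undecimated coefficients underlie the estimators of \cite{WGP}. Here the undecimated coefficients serve only in the proof, and the estimator is unchanged. No result from any of these papers is assumed.

Section~\ref{s:model} recalls the model, Section~\ref{s:wav} states the main theorem, and Section~\ref{s:CI} states the covariance expansion. The proofs are collected in the Appendix.

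\section{Hadamard fractional Brownian motion}\label{s:model}

We work with a slightly larger class of processes than that of \cite{WDCA}.

\begin{definition}\label{d:HfBm}
An HfBm is a centered $\R^m$-valued Gaussian process $B$ with
\begin{equation}\label{e:model}
\begin{gathered}
\E[B_p(s)B_q(t)]=\int_\R (e^{isx}-1)(e^{-itx}-1)f_{pq}(x)\,dx,\\
f_{pq}(x)=\mu_{pq}\,|x|^{-2h_{pq}-1}g_{pq}(x),
\end{gathered}
\end{equation}
where the real matrix $(f_{pq}(x))$ is symmetric and positive semidefinite for almost every $x$, and $0<h_{\min}\le h_{pq}\le h_{\max}<1$. The functions $g_{pq}$ are measurable and bounded, and near the origin
\begin{equation}\label{e:g}
|g_{pq}(x)-1|\le C|x|^{\varpi_0},\qquad\text{where } 0<\varpi_0\le 2(1+h_{\min}).
\end{equation}
The scaling exponents are $\alpha_{pq}=2h_{pq}$.
\end{definition}

Since $g_{pq}$ is bounded, \eqref{e:g} holds on all of $\R$ after enlarging $C$. As in the theorems of \cite{WDCA}, where $\mu_{pq}$ is written $\rho_{pq}\sigma_p\sigma_q$, we assume throughout that every $\mu_{pq}$ is nonzero. Letting $x\to0$ in $f_{pq}^2\le f_{pp}f_{qq}$ then gives
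\begin{equation}\label{e:deltapos}
\delta_{pq}=h_{pp}+h_{qq}-2h_{pq}\ge0 .
\end{equation}

\begin{remark}
In \cite{WDCA}, it is also required that $\varpi_0>2h_{\max}$ and that $g_{pq}\in C^2(\R)$, with bounds on both derivatives. We need neither condition.
\end{remark}

\section{Wavelet-based analysis of HfBm}\label{s:wav}

\subsection{Multivariate discrete wavelet transform}
Write $\widehat\psi(x)=\int e^{iux}\psi(u)\,du$. The following standing assumptions are contained in those of \cite{WDCA}.

\medskip
\noindent{\sc Assumption (W1)}: $\psi$ is real and compactly supported, $\int\psi^2=1$, and $\int\psi(u)\,du=\int u\psi(u)\,du=0$.

\smallskip
\noindent{\sc Assumption (W2)}: $|\widehat\psi(x)|\le C(1+|x|)^{-\beta}$ for some $\beta>1$.
\medskip

The wavelet coefficient of the $q$th component at scale $s>0$ and position $k\in\Z$ is the mean square integral
\[
d_q(s,k)=\int_\R\psi(u)B_q(s(u+k))\,du .
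\]

\subsection{Multivariate wavelet spectrum}\label{s:spec}
Fix integer octaves $0\le j_1<j_2$, and let $J=j_2-j_1+1$. The indices $j,j'$ always range over $j_1,\dots,j_2$. For a sample size $n$ and a scaling factor $a=a(n)\ge1$, put
\[
N=\frac na,\qquad n_j=\Big\lfloor \frac N{2^j}\Big\rfloor,\qquad
\varepsilon_{pq}=\frac{a^{\delta_{pq}}}{\sqrt N}.
\]
We assume that, as $n\to\infty$,
\begin{equation}\label{e:scale}
\max_{p,q}\varepsilon_{pq}\to0,\qquad \sqrt N\,a^{-\varpi_0}\to0 .
\end{equation}
In particular, $N\to\infty$ and $a\to\infty$.

\begin{remark}
The second limit in \eqref{e:scale} is the same as in \cite[(3.6)]{WDCA}. In place of the first, that paper assumes
\begin{equation}\label{e:eta}
\eta:=a^{2(h_{\max}-h_{\min})}/\sqrt N\to0 .
\end{equation}
This is more restrictive, since $\varepsilon_{pq}\le\eta$.
\end{remark}

\begin{definition}
The sample wavelet variances, their means and their standardized versions are
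\begin{gather*}
S^j_{pq}=\frac1{n_j}\sum_{k=1}^{n_j}d_p(a2^j,k)\,d_q(a2^j,k),\qquad \varrho^j_{pq}=\E S^j_{pq},\\
W^j_{pq}=\frac{S^j_{pq}}{\varrho^j_{pq}},\qquad Z^j_{pq}=\frac{W^j_{pq}-1}{\varepsilon_{pq}} .
\end{gather*}
\end{definition}

With $\gamma=\gcd(2^j,2^{j'})=2^{\min\{j,j'\}}$, their limits are described by
\begin{align}
\Phi^{jj'}_{pq}(z)&=\mu_{pq}\int_\R e^{izx}|x|^{-2h_{pq}-1}\,
\widehat\psi(2^jx)\overline{\widehat\psi(2^{j'}x)}\,dx,\label{e:Phi}\\
\phi^{jj'}(p,p',q,q')&=\gamma\sum_{z\in\gamma\Z}\Phi^{jj'}_{pp'}(z)\,\Phi^{jj'}_{qq'}(z).\label{e:phi}
\end{align}
The next proposition contains everything we need about the process.

\begin{proposition}\label{p:main}
The following hold as $n\to\infty$.
\begin{itemize}
\item[$(i)$] There are constants $\kappa_{pq}\ne0$ such that $\Phi^{jj}_{pq}(0)=\kappa_{pq}2^{j\alpha_{pq}}$ and
\[
\varrho^j_{pq}=\kappa_{pq}(a2^j)^{\alpha_{pq}}\big(1+O(a^{-\varpi_0})\big).
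\]
\item[$(ii)$] The series \eqref{e:phi} converges absolutely, and
\begin{equation}\label{e:cov}
\begin{split}
\Cov[Z^j_{pq},Z^{j'}_{p'q'}]
={}&a^{-\delta_{pp'}-\delta_{qq'}}\,
\frac{\phi^{jj'}(p,p',q,q')+o(1)}{\Phi^{jj}_{pq}(0)\Phi^{j'j'}_{p'q'}(0)}\\
&+a^{-\delta_{pq'}-\delta_{qp'}}\,
\frac{\phi^{jj'}(p,q',q,p')+o(1)}{\Phi^{jj}_{pq}(0)\Phi^{j'j'}_{p'q'}(0)} .
\end{split}
\end{equation}
\item[$(iii)$] Let $Q$ be a linear combination of the $Z^j_{pq}$ with fixed real coefficients. Then $\E Q^3=O(N^{-1/2})$, and there are $C,c>0$ such that, for large $n$,
\begin{equation}\label{e:mgf}
\Big|\log\E e^{\theta Q}-\frac{\theta^2}2\Var Q\Big|\le\frac{C|\theta|^3}{\sqrt N},
\qquad|\theta|\le c\sqrt N .
\end{equation}
\end{itemize}
\end{proposition}

By \eqref{e:deltapos}, the covariance \eqref{e:cov} converges to
\begin{equation}\label{e:K}
K^{jj'}_{pq,p'q'}=
\frac{1_{\{\delta_{pp'}=\delta_{qq'}=0\}}\phi^{jj'}(p,p',q,q')
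+1_{\{\delta_{pq'}=\delta_{qp'}=0\}}\phi^{jj'}(p,q',q,p')}
{\Phi^{jj}_{pq}(0)\Phi^{j'j'}_{p'q'}(0)} .
\end{equation}

\subsection{Estimation of the scaling exponents}\label{s:est}

\subsubsection{Definition of the estimators}
Given fixed weights with $\sum_jw_j=0$ and $\sum_jjw_j=1$, set
\[
\widehat\alpha_{pq}=\sum_{j=j_1}^{j_2}w_j\log_2|S^j_{pq}| .
\]
For large $n$, $S^j_{pq}$ is a polynomial in Gaussian variables with nonzero mean, so it is almost surely nonzero.

\subsubsection{Asymptotic distribution}
We can now state the main theorem.

\begin{theorem}\label{t:clt}
Under \eqref{e:scale}, as $n\to\infty$,
\[
\Big(\frac{\sqrt n}{a^{\delta_{pq}+1/2}}\,(\widehat\alpha_{pq}-\alpha_{pq})\Big)_{1\le p\le q\le m}
\xrightarrow{\ d\ }\mathcal N(0,\Sigma),
\]
where $\Sigma_{pq,p'q'}=(\log_2e)^2\sum_{j,j'}w_jw_{j'}K^{jj'}_{pq,p'q'}$.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.1]{WDCA}, where the limiting covariance is written $MGM^*$. Indeed, $G$ has entries $2^{-(j+j')/2}K^{jj'}_{pq,p'q'}$, and $M$ has blocks $(\log_2e)2^{j/2}w_jI$. The factor $\log_2e$ is not displayed in the appendix of \cite{WDCA}, which writes $\log$ for $\log_2$.
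\end{remark}

\section{Confidence intervals}\label{s:CI}

The confidence intervals of \cite{WDCA} are built on the covariances of the truncated logarithms
\[
L^j_{pq}=\log_2|S^j_{pq}|\;1_{\{|W^j_{pq}|>r_n\}} .
\]
The next theorem reduces these covariances to \eqref{e:cov}, for any truncation level.

\begin{theorem}\label{t:cov}
Let $r_n\in(0,1/2)$ and $\varepsilon=\max\{\varepsilon_{pq},\varepsilon_{p'q'}\}$. Under \eqref{e:scale}, there is $c>0$ such that
\begin{equation}\label{e:logcov}
\begin{split}
\Cov[L^j_{pq},L^{j'}_{p'q'}]={}&(\log_2e)^2\,\varepsilon_{pq}\varepsilon_{p'q'}\Cov[Z^j_{pq},Z^{j'}_{p'q'}]\\
&+O\big(\varepsilon^4+\log^2(a/r_n)\,e^{-c/\varepsilon^2}\big).
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
We compare this with \cite[Theorem 4.1]{WDCA}. Insert \eqref{e:cov} in \eqref{e:logcov}, and note that
\[
\varepsilon_{pq}\varepsilon_{p'q'}\,a^{-\delta_{pp'}-\delta_{qq'}}
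=a^{2(h_{pp'}+h_{qq'})-2(h_{pq}+h_{p'q'})}/N .
\]
This gives the main terms and the $o(\cdot)$ term of that theorem. The finite double sums used there differ from \eqref{e:phi} by $o(1)$, by \eqref{e:finite} below.

The remainder claimed there is $O(\eta^4)$, under \eqref{e:eta} and a condition on $r_n$ which implies $\log(1/r_n)=O(\eta^{-2})$. Under these hypotheses, since $\varepsilon\le\eta$, our remainder is
\[
O\big(\eta^4+(\log a)^2e^{-c/\varepsilon^2}\big).
\]
This is $O(\eta^4)$ as soon as $\varepsilon^2\log\log a\to0$. That is automatic if $\delta_{pq}$ and $\delta_{p'q'}$ are both less than $2(h_{\max}-h_{\min})$, for then $\varepsilon$ is bounded by a negative power of $a$. It also holds whenever $\eta$ decays like a power of $n$, as in \cite[Example 3.1]{WDCA}. In the remaining borderline regime, the following example shows that the extra term cannot be dropped.
\end{remark}

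\begin{example}
Let $B$ be a scalar Brownian motion, with $h_{\min}=h_{\max}=1/2$ and $\varpi_0=2$, so that $\eta=N^{-1/2}$. Fix an octave, a dyadic $N\ge2^{j_2+2}$ and $r=1/N$, and omit indices. By self-similarity, $\varrho$ is proportional to $a$ and the law of $W$ does not depend on $a$. Moreover, $0<P(W>r)<1$, because $W$ is a positive combination of independent chi-square variables. Hence the variance of
\[
L=(\log_2W)1_{\{W>r\}}+(\log_2\varrho)1_{\{W>r\}}
\]
tends to infinity with $a$. For each $N$, choose a dyadic $a\ge N$, increasing with $N$, such that $\Var L\ge1$. Along the sample sizes $n=aN$, the conditions (3.6) and (4.2) of \cite{WDCA} hold. Yet formula (4.3) there would give $\Var L=O(1/N)$.
\end{example}

\section{Conclusion}

Once each component is normalized by its own exponent, departures from fractal connectivity only damp the cross-covariances of the wavelet coefficients. The estimators of all scaling exponents can then be studied through one stationary Gaussian sequence with bounded spectral density. This yields the central limit theorem of \cite{WDCA} in full, with no differentiability of the $g_{pq}$, and with a scale condition governed by the $\delta_{pq}$ instead of the range $h_{\max}-h_{\min}$. It also yields the covariance expansion, with a remainder valid for every admissible scaling factor.

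\begin{thebibliography}{99}
\bibitem{AD} P.~Abry and G.~Didier. Wavelet estimation for operator fractional Brownian motion. \emph{Bernoulli}, 24:895--928, 2018, and its supplement. arXiv:1501.06094.

\bibitem{Achard} S.~Achard, D.~S. Bassett, A.~Meyer-Lindenberg, and E.~Bullmore. Fractal connectivity of long-memory networks. \emph{Phys. Rev. E}, 77:036104, 2008.

\bibitem{Bardet} J.-M. Bardet. Statistical study of the wavelet analysis of fractional Brownian motion. \emph{IEEE Trans. Inform. Theory}, 48:991--999, 2002.

\bibitem{Curtiss} J.~H. Curtiss. A note on the theory of moment generating functions. \emph{Ann. Math. Statist.}, 13:430--433, 1942.

\bibitem{Gannaz} I.~Gannaz. Asymptotic normality of wavelet covariances and multivariate wavelet Whittle estimators. \emph{Stochastic Process. Appl.}, 155:485--534, 2023. arXiv:2012.09436.

\bibitem{MRTa} E.~Moulines, F.~Roueff, and M.~S. Taqqu. On the spectral density of the wavelet coefficients of long memory time series with application to the log-regression estimation of the memory parameter. \emph{J. Time Ser. Anal.}, 28:155--187, 2007. arXiv:math/0512635.

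\bibitem{MRTb} E.~Moulines, F.~Roueff, and M.~S. Taqqu. Central limit theorem for the log-regression wavelet estimation of the memory parameter in the Gaussian semi-parametric context. \emph{Fractals}, 15:301--313, 2007.

\bibitem{MRTc} E.~Moulines, F.~Roueff, and M.~S. Taqqu. A wavelet Whittle estimator of the memory parameter of a nonstationary Gaussian time series. \emph{Ann. Statist.}, 36:1925--1956, 2008. arXiv:math/0601070.

\bibitem{RT} F.~Roueff and M.~S. Taqqu. Central limit theorems for arrays of decimated linear processes. \emph{Stochastic Process. Appl.}, 119:3006--3041, 2009. arXiv:0805.0779.

\bibitem{VA} D.~Veitch and P.~Abry. A wavelet-based joint estimator of the parameters of long-range dependence. \emph{IEEE Trans. Inform. Theory}, 45:878--897, 1999.

\bibitem{WDCA} H.~Wendt, G.~Didier, S.~Combrexelle, and P.~Abry. Multivariate Hadamard self-similarity: testing fractal connectivity. \emph{Physica D}, 356--357:1--36, 2017. Statements and numbering are quoted from arXiv:1701.04366.

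\bibitem{WGP} B.~Whitcher, P.~Guttorp, and D.~B. Percival. Mathematical background for wavelet estimators of cross-covariance and cross-correlation. NRCSE Technical Report 38, 1999.
\end{thebibliography}

\appendix

\bigskip
\noindent\textbf{Appendix: proofs}
\medskip

Parts~\ref{a:prop} and~\ref{a:clt} prove the main theorem, and Part~\ref{a:cov} proves Theorem~\ref{t:cov}. Throughout, $n$ is large, $\log$ is the natural logarithm, and $C,c$ are positive constants independent of $n$, not necessarily the same at each occurrence. For a matrix, $\|\cdot\|$ is the Euclidean operator norm.

\section{Section \ref{s:spec}}\label{a:prop}

Define the normalized, undecimated coefficients
\[
X^j_q(t)=a^{-h_{qq}}\int_\R\psi(u)B_q\big(a(2^ju+t)\big)\,du,\qquad t\in\Z,
\]
so that $d_q(a2^j,k)=a^{h_{qq}}X^j_q(2^jk)$. By \eqref{e:model}, Fubini's theorem, the relation $\int\psi=0$ and a rescaling of the frequency by $a$,
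\begin{equation}\label{e:R}
\begin{gathered}
\E[X^j_p(t)X^{j'}_q(t')]=a^{-\delta_{pq}}R^{jj'}_{pq}(t-t'),\\
R^{jj'}_{pq}(z):=\int_\R e^{izx}g_{pq}(x/a)\,v(x)\,dx,
\end{gathered}
\end{equation}
where $v(x)=\mu_{pq}|x|^{-2h_{pq}-1}\widehat\psi(2^jx)\overline{\widehat\psi(2^{j'}x)}$. Replacing $g_{pq}$ by $1$ turns $R^{jj'}_{pq}$ into $\Phi^{jj'}_{pq}$.

Let $\mathbf X$ be the vector of all the $X^j_q(t)$ with $1\le t\le N$. It has at most $mJN$ entries. Let $\Gamma$ be its covariance matrix.

\begin{lemma}\label{l:spec}
We have $\Phi^{jj'}_{pq}\in\ell^2(\Z)$,
\[
\|R^{jj'}_{pq}-\Phi^{jj'}_{pq}\|_{\ell^2(\Z)}\le Ca^{-\varpi_0},\qquad\text{and}\qquad\|\Gamma\|\le C .
\]
\end{lemma}

\begin{proof}
All three claims come from the bound
\begin{equation}\label{e:key}
(1+|x|^{\varpi_0})\,|v(x)|\le C(1+|x|)^{1-2\beta}.
\end{equation}
For $|x|\le1$, it holds because $|\widehat\psi(x)|\le Cx^2$ by (W1), and $2h_{pq}+1<4$. For $|x|>1$, it holds by (W2), since $\varpi_0-2h_{pq}-1\le1$.

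Let $F$ and $F_a$ be the periodizations of $v(x)$ and $g_{pq}(x/a)v(x)$, that is, the sums of their translates by $2\pi\Z$. As $1-2\beta<-1$, the right-hand side of \eqref{e:key} has a bounded periodization. Together with \eqref{e:g}, this gives
\[
\sup|F|\le C,\qquad \sup|F_a-F|\le Ca^{-\varpi_0}.
\]
For $z\in\Z$,
\[
\Phi^{jj'}_{pq}(z)=\int_{-\pi}^{\pi}e^{izx}F(x)\,dx,\qquad
R^{jj'}_{pq}(z)=\int_{-\pi}^{\pi}e^{izx}F_a(x)\,dx,
\]
so Parseval's identity proves the first two claims. Combined with the Cauchy--Schwarz inequality, it also shows that, for finite real sequences $y,y'$,
\[
\Big|\sum_{t,t'}y_ty'_{t'}R^{jj'}_{pq}(t-t')\Big|
\le\sup|F_a|\int_{-\pi}^{\pi}\Big|\sum_ty_te^{itx}\Big|\,\Big|\sum_{t'}y'_{t'}e^{it'x}\Big|\,dx
\le C\|y\|_2\|y'\|_2 .
\]
Since $a^{-\delta_{pq}}\le1$, the matrix $\Gamma$ consists of $(mJ)^2$ blocks of bounded norm. Hence $\|\Gamma\|\le C$.
\end{proof}

\noindent{\sc Proof of Proposition \ref{p:main}}:
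$(i)$ A change of variable in \eqref{e:Phi} gives $\Phi^{jj}_{pq}(0)=\kappa_{pq}2^{j\alpha_{pq}}$, where
\[
\kappa_{pq}=\mu_{pq}\int_\R|x|^{-\alpha_{pq}-1}|\widehat\psi(x)|^2dx\ne0 .
\]
By \eqref{e:R}, $\varrho^j_{pq}=a^{\alpha_{pq}}R^{jj}_{pq}(0)$. By Lemma~\ref{l:spec}, $R^{jj}_{pq}(0)=\Phi^{jj}_{pq}(0)+O(a^{-\varpi_0})$. This proves $(i)$.

Now let $T_j=2^j\Z\cap[1,N]$. The powers of $a$ in the definition of $Z^j_{pq}$ cancel, leaving
\begin{equation}\label{e:Z}
Z^j_{pq}=\frac{b^j_{pq}}{\sqrt N}\sum_{t\in T_j}\Big(X^j_p(t)X^j_q(t)-\E[X^j_p(t)X^j_q(t)]\Big),
\end{equation}
where
\[
b^j_{pq}=\frac{N}{n_jR^{jj}_{pq}(0)}\longrightarrow\frac{2^j}{\Phi^{jj}_{pq}(0)} .
\]

$(ii)$ We omit the superscript $jj'$ on $R$ and $\Phi$. Centered jointly Gaussian variables satisfy
\[
\Cov[Y_1Y_2,Y_3Y_4]=\E[Y_1Y_3]\E[Y_2Y_4]+\E[Y_1Y_4]\E[Y_2Y_3].
\]
Thus, by \eqref{e:R} and \eqref{e:Z}, the covariance in \eqref{e:cov} equals
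\begin{equation}\label{e:exact}
b^j_{pq}b^{j'}_{p'q'}\sum_{z\in\Z}\nu_N(z)\Big(
\frac{R_{pp'}(z)R_{qq'}(z)}{a^{\delta_{pp'}+\delta_{qq'}}}
+\frac{R_{pq'}(z)R_{qp'}(z)}{a^{\delta_{pq'}+\delta_{qp'}}}\Big),
\end{equation}
where $\nu_N(z)=N^{-1}\#\big(T_j\cap(z+T_{j'})\big)\in[0,1]$. The intersection $2^j\Z\cap(z+2^{j'}\Z)$ is empty unless $z\in\gamma\Z$, in which case it is a progression of step $2^{\max\{j,j'\}}=2^{j+j'}/\gamma$. Therefore, for each $z$,
\[
2^{j+j'}\nu_N(z)\to\gamma\,1_{\{z\in\gamma\Z\}} .
\]
By Lemma~\ref{l:spec} and the Cauchy--Schwarz inequality, $\Phi_{pp'}\Phi_{qq'}\in\ell^1(\Z)$ and $R_{pp'}R_{qq'}\to\Phi_{pp'}\Phi_{qq'}$ in $\ell^1(\Z)$. Dominated convergence gives
\begin{equation}\label{e:finite}
\begin{split}
\frac{2^{j+j'}}N\sum_{k=1}^{n_j}\sum_{k'=1}^{n_{j'}}(\Phi_{pp'}\Phi_{qq'})(2^jk-2^{j'}k')
&=2^{j+j'}\sum_z\nu_N(z)(\Phi_{pp'}\Phi_{qq'})(z)\\
&\longrightarrow\phi^{jj'}(p,p',q,q'),
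\end{split}
\end{equation}
and the $\ell^1$ convergence gives the same limit with $R$ in place of $\Phi$. Applying this to each of the two products in \eqref{e:exact} proves \eqref{e:cov}.

\smallskip
$(iii)$ By \eqref{e:Z}, $Q=\mathbf X^*A\mathbf X-\E[\mathbf X^*A\mathbf X]$ for a symmetric matrix $A$ that couples only variables with the same $t$. When the variables are ordered by $t$, $A$ is block diagonal, with blocks of size $mJ$ and entries uniformly $O(N^{-1/2})$. Hence
\[
\|\Gamma^{1/2}A\Gamma^{1/2}\|\le\|\Gamma\|\,\|A\|\le CN^{-1/2}.
\]
Diagonalizing $\Gamma^{1/2}A\Gamma^{1/2}$, we obtain
\[
Q\stackrel d=\sum_{i\le mJN}\lambda_i(\xi_i^2-1),\qquad|\lambda_i|\le CN^{-1/2},
\]
with independent standard normal $\xi_i$. In particular, $\sum_i|\lambda_i|^3\le CN^{-1/2}$. Thus $\E Q^3=8\sum_i\lambda_i^3=O(N^{-1/2})$. Finally,
\[
\log\E e^{s(\xi_i^2-1)}=-s-\tfrac12\log(1-2s)=s^2+O(|s|^3),\qquad|s|\le\tfrac14 .
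\]
Taking $s=\theta\lambda_i$, summing over $i$ and using $\Var Q=2\sum_i\lambda_i^2$ gives \eqref{e:mgf}. \hfill$\Box$

\section{Section \ref{s:est}}\label{a:clt}

\noindent{\sc Proof of Theorem \ref{t:clt}}:
Let $Q$ be as in Proposition~\ref{p:main}$(iii)$. By part $(ii)$, $\Var Q$ converges to the value $\sigma^2\ge0$ determined by the matrix $K$ in \eqref{e:K}. By \eqref{e:mgf}, $\E e^{\theta Q}\to e^{\theta^2\sigma^2/2}$ for every real $\theta$. Convergence of moment generating functions near the origin implies convergence in law \cite{Curtiss}. So, by the Cram\'er--Wold device,
\begin{equation}\label{e:Zclt}
(Z^j_{pq})_{j,\,p\le q}\xrightarrow{\ d\ }\mathcal N(0,K).
\end{equation}
We have $S^j_{pq}=\varrho^j_{pq}(1+\varepsilon_{pq}Z^j_{pq})$. By Proposition~\ref{p:main}$(i)$ and the two constraints on the weights,
\[
\frac{\widehat\alpha_{pq}-\alpha_{pq}}{\varepsilon_{pq}}
=\sum_jw_j\frac{\log_2|1+\varepsilon_{pq}Z^j_{pq}|}{\varepsilon_{pq}}
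+O\Big(\frac{a^{-\varpi_0}}{\varepsilon_{pq}}\Big).
\]
The last term tends to zero by \eqref{e:scale}, because $\varepsilon_{pq}\ge N^{-1/2}$. Since $\varepsilon_{pq}\to0$ and the $Z^j_{pq}$ are bounded in probability, the sum equals $(\log_2e)\sum_jw_jZ^j_{pq}+o_P(1)$. The theorem follows from \eqref{e:Zclt}, as $1/\varepsilon_{pq}=\sqrt n/a^{\delta_{pq}+1/2}$. \hfill$\Box$

\section{Section \ref{s:CI}}\label{a:cov}

\noindent{\sc Proof of Theorem \ref{t:cov}}:
We drop the indices $(j,p,q)$, and use a prime for quantities indexed by $(j',p',q')$. Put $U=W-1=\varepsilon_{pq}Z$, which is centered. Each bound below has a primed counterpart.

By Proposition~\ref{p:main}$(ii)$ and $(iii)$, $\E e^{\theta Z}\le e^{C\theta^2}$ for $|\theta|\le c\sqrt N$. Taking $\theta=\pm1$ bounds every moment of $Z$. Since $1/\varepsilon\le\sqrt N$, we may also take $\theta=\pm c_0/\varepsilon$ for a small $c_0>0$. Markov's inequality then bounds $P(|Z|>1/(2\varepsilon))$ by $2\exp\{(Cc_0^2-c_0/2)/\varepsilon^2\}$. Consequently, for each fixed $k\ge1$,
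\begin{equation}\label{e:mom}
\E|U|^k=O(\varepsilon^k),\qquad P(|U|>\tfrac12)\le2e^{-c/\varepsilon^2}.
\end{equation}
The identity $6Z^2Z'=(Z+Z')^3-(Z-Z')^3-2(Z')^3$ and Proposition~\ref{p:main}$(iii)$ give
\begin{equation}\label{e:third}
\Cov[U^2,U']=\E[U^2U']=O(\varepsilon^3N^{-1/2})=O(\varepsilon^4).
\end{equation}

Next, define $Y$ and $D$ by
\[
Y=L\log2-\log|\varrho|=U-\tfrac12U^2+D .
\]
Thus $Y=\log|1+U|$ if $|1+U|>r_n$, and $Y=-\log|\varrho|$ otherwise. Let
\[
\Lambda=\log(1/r_n)+\big|\log|\varrho|\big|+\big|\log|\varrho'|\big| .
\]
By Proposition~\ref{p:main}$(i)$, $\log2\le\Lambda\le C\log(a/r_n)$. We claim that
\begin{equation}\label{e:D}
|D|\le9|U|^3+\Lambda\,1_{\{|U|>1/2\}} .
\end{equation}
If $|U|\le1/2$, then $Y=\log(1+U)$, and the Taylor series gives $|D|\le|U|^3$. If $|U|>1/2$, the claim follows from $|Y|\le\Lambda+|U|$ and $2|U|+U^2/2\le9|U|^3$.

By \eqref{e:mom} and \eqref{e:D}, $\|D\|_{L^2}\le C(\varepsilon^3+\tau)$, where $\tau=\Lambda e^{-c/\varepsilon^2}$. Expand $\Cov[Y,Y']$ bilinearly. The two terms pairing a linear and a quadratic factor are $O(\varepsilon^4)$ by \eqref{e:third}. Bounding all other terms except $\Cov[U,U']$ by the Cauchy--Schwarz inequality, we get
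\[
\Cov[Y,Y']=\Cov[U,U']+O(\varepsilon^4+\varepsilon\tau+\tau^2).
\]
Here $\varepsilon\tau+\tau^2\le C\Lambda^2e^{-c/\varepsilon^2}$. Since $\Cov[L,L']=(\log_2e)^2\Cov[Y,Y']$ and $\Cov[U,U']=\varepsilon_{pq}\varepsilon_{p'q'}\Cov[Z,Z']$, this proves \eqref{e:logcov}. \hfill$\Box$

\end{document}
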